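\documentclass{amsart}

\usepackage{amssymb,amsmath}
\usepackage{amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem*{question*}{Question}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Multi-target detection and a discrete Poisson equation]{One-dimensional
multi-target detection with rotations and a discrete Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Multi-target detection, third-order autocorrelation, bispectrum
inversion, discrete Poisson equation.}

\begin{document}

\begin{abstract}
We revisit a theorem of Bendory, Lan, Marshall, Rukshin and Singer: a real
signal of length $2n$ with non-vanishing discrete Fourier transform can be
recovered, up to a cyclic shift, from its rotationally-averaged third-order
autocorrelation, by a closed formula that comes from a linear system depending
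only on $n$. We give a short, self-contained proof. A quotient of two Fourier
coefficients of the autocorrelation yields the second difference of the
logarithm of the signal's Fourier transform. The linear system is therefore the
discrete Poisson equation on an interval, whose solution is explicit, and every
choice of branches of the logarithm gives a correct answer.
\end{abstract}

\maketitle

\section{Introduction}
Let $F : \mathbb{Z} \to \mathbb{R}$ be a signal supported on
$I := \{-n,\ldots,n-1\}$, and put $L := 2n$. For $\tau \in I$, let $F_\tau$ be
the signal obtained by rotating $F$ within $I$: it vanishes outside $I$, and
$F_\tau(x) = F((x+\tau) \bmod L)$ for $x \in I$, with residues taken in $I$. In
one-dimensional multi-target detection (MTD) with rotations, one observes
\begin{equation} \label{model}
M(x) = \sum_{j=1}^p F_{\tau_j}(x-x_j) + \varepsilon(x),
\end{equation}
where the rotations $\tau_j$ are uniformly random, the locations $x_j$ are
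unknown and well separated, and $\varepsilon$ is white Gaussian noise.

Bendory, Lan, Marshall, Rukshin and Singer \cite{source} use a long measurement
of this form to estimate a cubic invariant $V_F$ of the signal, defined in
\eqref{V} below. Their main theorem \cite[Theorem 3.2]{source} states that if
the discrete Fourier transform (DFT) $(a_k)$ of $F$ has no zeros, then some
rotation $F_\tau$ is given by a closed formula in $V_F$, obtained by inverting a
linear system that depends only on $n$. Their proof computes the bispectrum
$B(j,k) = a_j a_k a_{-j-k}$ from $V_F$, and then refers to the literature for
the solution of a linear system in the logarithms of the $a_k$. This suggests a
question.

\begin{question*}
For signals with non-vanishing DFT, can the linear system be chosen so that both
its inverse and the correctness of the resulting formula can be checked by
inspection?
\end{question*}

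We show that it can. The idea is to compare a diagonal entry of the bispectrum
with its neighbor. Both contain the factor $a_{-2k}$, so
\begin{equation} \label{key}
\frac{B(k,k)}{B(k-1,k+1)} = \frac{a_k^2}{a_{k-1}\,a_{k+1}}.
\end{equation}
After taking logarithms, this prescribes the second difference of $\log a_k$ on
the interval $0 \le k \le L$, at whose ends $a_k$ has the known value
$\sqrt[3]{B(0,0)}$. Recovering $F$ thus amounts to solving a discrete Poisson
equation with Dirichlet boundary conditions. Theorem~\ref{main} makes this
precise. It is the theorem of \cite{source}, under the same hypotheses, with the
system and the formula written out. The only outside fact used in its proof is
the inversion formula for the DFT.

\section{Motivation and related work}
\subsection{Motivation}
The MTD model \cite{mtd} is an abstraction of cryo-electron microscopy at noise
levels where individual particles cannot be located. For the model
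\eqref{model}, the recovery theorem is what guarantees that estimating $V_F$ is
enough to estimate the signal; see \cite{note} for the resulting sample
complexity.

The delicate point in the theorem is the logarithm. The equations
\begin{equation} \label{full}
y_j + y_k + y_{-j-k} = \log B(j,k), \qquad j,k \in \mathbb{Z}/L\mathbb{Z},
\end{equation}
are satisfied by $y_k = \log a_k$ only modulo $2\pi i$. They are overdetermined,
and with principal values on the right they can be inconsistent
(Example~\ref{ex}). Choosing compatible branches is known as phase unwrapping,
and is treated in \cite[\S IV]{bispectrum} by integer programming. A proof based
on \eqref{full} must also establish the rank of the system and account for the
shift ambiguity. The system that comes from \eqref{key} is square and has an
explicit inverse, so nothing has to be unwrapped.

\subsection{Related work}
That a nowhere vanishing bispectrum determines a signal up to shift is
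classical. The usual uniqueness argument shows that the quotient of two Fourier
transforms with the same bispectrum is a character \cite{adler,yellott}. It
gives no formula, but we borrow from it the idea of examining such a quotient.

The shortest earlier constructive argument known to us is frequency marching
\cite{bartelt,sadler}; see \cite[\S IV.A]{bispectrum} and
\cite[Appendix C]{selective} for the cyclic group. It computes $a_{k+1}$ from
$a_k$, $a_1$ and $B(1,k)$, and so it must first find $a_1$. The modulus of $a_1$
comes from the power spectrum. Its phase is not free, since only $L$ shifts are
allowed: in \cite{bispectrum} it is an $L$-th root of the phase of a product of
bispectrum entries, and the possible roots are matched with the shifts. The
remaining coefficients follow by induction. Identity \eqref{key} has no
distinguished factor $a_1$. This removes the initialization, and with it the
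power spectrum, the product identity and the separate treatment of moduli and
phases. Other constructive proofs use Jennrich's algorithm \cite{perry,edidin}
or eigenvectors of the normalized bispectrum \cite{spectral}. They diagonalize a
matrix that depends on the signal, and do not provide the fixed linear system in
the theorem.

The closest work is that of Petropulu and Pozidis \cite{slices,regions}, who
recover a signal from logarithms of two slices of its bispectrum. The use of two
slices, and the observation that unwrapping can then be avoided, are theirs. For
slices parallel to a frequency axis, the quotient $B(j,k)/B(j',k)$ contains an
unknown constant $a_j/a_{j'}$, which has to be dealt with just as $a_1$ does in
frequency marching. The diagonal slice alone is used in the cepstral method of
\cite{cetin}. For functions on $\mathbb{R}^d$, Little et al.\ \cite{little}
integrate a first logarithmic derivative of the bispectrum, after using a
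continuous translation to center the signal. Our contribution is the choice of
the quotient \eqref{key} and its treatment as a boundary value problem; we are
not aware of an earlier proof along these lines.

The passage from $V_F$ to the bispectrum is due to \cite{source}, where it goes
through a DFT of length $4n$ and a change of basis. We prove it again by the
standard factorization of a triple sum, which needs neither.

\section{One-dimensional problem}
\subsection{Invariant features}
As in \cite{source}, the rotationally-averaged third-order autocorrelation of
$F$ is
\begin{equation} \label{V}
V_F(x_1,x_2) := \frac{1}{L^2} \sum_{\tau \in I} \sum_{x \in I}
F_\tau(x) F_\tau(x+x_1) F_\tau(x+x_2), \qquad -L \le x_1,x_2 < L.
\end{equation}
Put $\omega := e^{-2\pi i/L}$. The DFT of $F$ is the $L$-periodic sequence
$$
a_k := \sum_{x \in I} F(x)\, \omega^{kx}, \qquad k \in \mathbb{Z},
$$
and reindexing this sum shows that the DFT of $F_\tau$ is $\omega^{-k\tau} a_k$.
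From now on we define $B$ directly from the data, by
\begin{equation} \label{B}
B(j,k) := L \sum_{x_1,x_2=-L}^{L-1} V_F(x_1,x_2)\, \omega^{jx_1+kx_2},
\qquad j,k \in \mathbb{Z}.
\end{equation}

\subsection{Recovery from invariant features}

\begin{theorem} \label{main}
Let $n \ge 1$, and let $F : \mathbb{Z} \to \mathbb{R}$ be supported on $I$, with
$a_k \neq 0$ for all $k$. Then $B$ has no zeros and $B(0,0)$ is real. For
$0<k<L$, let $\ell_k$ be any complex logarithm of $B(k,k)/B(k-1,k+1)$. The
linear system
\begin{equation} \label{poisson}
2z_k - z_{k-1} - z_{k+1} = \ell_k \quad (0<k<L), \qquad z_0 = z_L = 0,
\end{equation}
whose matrix depends only on $n$, has the unique solution
\begin{equation} \label{green}
z_k = \sum_{j=1}^{L-1} \Big( \min(j,k) - \frac{jk}{L} \Big) \ell_j .
\end{equation}
Using the real cube root, set
\begin{equation} \label{formula}
\tilde F(x) := \frac{\sqrt[3]{B(0,0)}}{L} \sum_{k=0}^{L-1} e^{z_k}\,
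\omega^{-kx} \qquad (x \in I),
\end{equation}
and $\tilde F(x) := 0$ otherwise. Then $\tilde F = F_\tau$ for some
$\tau \in I$.
\end{theorem}

\begin{proof}
Insert \eqref{V} into \eqref{B} and put $u = x+x_1$, $v = x+x_2$. Each triple
$(x,u,v) \in I^3$ occurs exactly once, and all other terms vanish. The sum
therefore factors:
\begin{align*}
B(j,k) &= \frac{1}{L} \sum_{\tau \in I}\ \sum_{x,u,v \in I}
F_\tau(u)\omega^{ju} \cdot F_\tau(v)\omega^{kv} \cdot
F_\tau(x)\omega^{-(j+k)x} \\
&= \frac{1}{L} \sum_{\tau \in I} \omega^{-j\tau}a_j \cdot \omega^{-k\tau}a_k
\cdot \omega^{(j+k)\tau}a_{-j-k} \;=\; a_j a_k a_{-j-k}.
\end{align*}
Hence $B$ has no zeros, \eqref{key} holds, and $B(0,0)$ is the cube of the real
number $a_0$.

For $0<j<L$, the function $k \mapsto \min(j,k) - jk/L$ vanishes at $0$ and $L$,
and its slope is constant except for a drop by $1$ at $k=j$. So \eqref{green}
solves \eqref{poisson} for every right-hand side. As the system is square, the
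solution is unique.

Now let $h_k := a_0 e^{z_k}/a_k$ for $0 \le k \le L$. Since $a_L = a_0$, we have
$h_0 = h_L = 1$. Exponentiating \eqref{poisson} and dividing by \eqref{key}
gives
$$
h_k^2 = h_{k-1} h_{k+1} \qquad (0<k<L).
$$
Thus $(h_k)$ is a geometric progression that starts and ends at $1$. Its ratio
is an $L$-th root of unity, say $\omega^{-\tau}$ with $\tau \in I$. Then
$a_0 e^{z_k} = \omega^{-k\tau} a_k$ is the DFT of $F_\tau$, and \eqref{formula}
is its inverse transform.
\end{proof}

The following example and remark are not needed for the proof.

\begin{example} \label{ex}
Let $n=2$, and let $F$ take the values $(-1,1,1,1)$ at $x=-2,-1,0,1$. Then
$(a_0,a_1,a_2,a_3) = (2,2,-2,2)$, and the quotients \eqref{key} for $k=1,2,3$
are $-1,1,-1$. Principal logarithms give
$(\ell_1,\ell_2,\ell_3) = (\pi i,0,\pi i)$, so $z_1=z_2=z_3=\pi i$. Formula
\eqref{formula} returns $(1,1,-1,1)$, which is $F_{-2}$.

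For the same signal, the full system \eqref{full} with principal logarithms has
no solution. Indeed, its left-hand sides $E(j,k)$ satisfy
$$
E(0,0) + E(1,1) + E(3,3) = 2E(0,1) + E(0,2)
$$
identically, whereas $B(1,1) = B(3,3) = -8$ and
$B(0,0) = B(0,1) = B(0,2) = 8$. A solution would force $2\pi i = 0$.
\end{example}

\begin{remark}[Branches and rotations]
By \eqref{green}, adding $2\pi i$ to $\ell_j$ multiplies $e^{z_k}$ by
$\omega^{jk}$, and so replaces $\tau$ by $\tau - j$ modulo $L$. The ambiguity of
the logarithm is therefore exactly the ambiguity of the recovery problem: as the
branches vary, \eqref{formula} produces every rotation of $F$ and nothing else.
\end{remark}

\section{Discussion}
For real signals with non-vanishing DFT, the recovery theorem of \cite{source}
follows from one cancellation, \eqref{key}, and the fact that a geometric
progression that returns to $1$ after $L$ steps has an $L$-th root of unity as
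its ratio. The fixed matrix in the theorem can be taken to be the
second-difference matrix of order $2n-1$.

Like the original theorem, Theorem~\ref{main} concerns exact data in one
dimension. Formula \eqref{formula} uses only $\mathcal{O}(n)$ entries of the
bispectrum, and we make no claim that it competes on noisy data with methods
that use all of them \cite{bispectrum,spectral}. The two-dimensional model of
\cite{source} is not addressed here.

\end{document}
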